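# Row Maxima of n × n Totally Monotone v-Matrices in Optimal O(nα(n)) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *v-matrix* is a partial matrix in which the defined entries of each column occupy an interval of rows. We give a deterministic algorithm that finds all row maxima of a totally monotone $n\times m$ v-matrix in $O(n+m\,\alpha(m,n))$ time, where $\alpha$ is the inverse Ackermann function. For square matrices this matches Klawe's $\Omega(n\alpha(n))$ lower bound and improves Chan's randomized $O(n\alpha(n)\log^* n\log\log n)$ bound. When the intervals of any two columns are nested or disjoint, the time is $O(n+m)$. The linear bound of Aggarwal, Klawe, Moran, Shor, and Wilber therefore extends from complete matrices to this class, which includes the skyline matrices. The bounds hold on a word RAM with constant-time access to entries, and entries are used only in comparisons within a row.

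**Key Words.** Totally monotone matrix, Partial matrix, Skyline matrix, Inverse Ackermann function, Farthest neighbors, Upper envelope.

## 1. Introduction

Suppose that each vertex of a convex $n$-gon is *available* only to the vertices on some prescribed arc of the boundary. The restricted farthest-neighbor problem asks for the farthest vertex available to each vertex. When every arc is the whole boundary, Aggarwal, Klawe, Moran, Shor, and Wilber [2] solve the problem in $O(n)$ time. Their main theorem is that the row maxima of a totally monotone $n\times m$ matrix can be found in $O(m)$ time when $m\ge n$. That theorem needs a complete matrix. Restrictions on availability leave blank entries, and in general the blanks cannot be filled without destroying total monotonicity.

Several shapes of partial matrices have been studied. We quote the bounds for square matrices. For staircase matrices, Aggarwal and Klawe [1] obtained $O(n\log\log n)$ time and Klawe and Kleitman [10] obtained $O(n\alpha(n))$. Chan [4] reached $O(n)$ expected time under the stronger Monge condition. For *skyline matrices*, in which each column is defined from some row down to the last row, Klawe [9] gave one algorithm with $O(n\alpha(n))$ comparisons and another with $O(n\log\log n)$ running time.

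Klawe also considered *v-matrices*, in which each column is defined on an arbitrary interval of rows, and proved that $\Omega(n\alpha(n))$ entries may have to be evaluated. The best upper bound we know of for totally monotone v-matrices is Chan's randomized algorithm [4]. It takes $O(n\alpha(n)\log^* n\log\log n)$ expected time, and the factor $\log^* n$ can be dropped for Monge matrices. Lee and Lu [11] obtained linear time when every column is constant on its interval.

We close the gap for v-matrices with a deterministic $O(n+m\,\alpha(m,n))$ time algorithm that assumes only total monotonicity. Its core is an $O(n+m)$ time algorithm for *laminar* v-matrices, those in which the intervals of any two columns are nested or disjoint. Complete matrices and skyline matrices are laminar.

Several ingredients have precedents. Our stack procedure descends from *REDUCE* in [2]. It advances one shared binary search by one step for each pair of columns. Gao *et al.* [7] studied shared threshold searches for finding extrema, and Ding [5] recently used a shared tree walk to find approximate medians of crossing positions in complete matrices. The decomposition of intervals in Section 5 is a form of the one due to Yao [13] and Alon and Schieber [3]; see also Hart and Sharir [8]. Finishing very small subproblems by table lookup is standard [6], [11]. The new step is an amortization in which each interval of rows may keep a number of unresolved columns that depends on its binary alignment.

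Section 2 defines the matrix problem, and Section 3 recalls the lower bound. Section 4 gives the linear time algorithm for laminar matrices. Section 5 reduces arbitrary v-matrices to laminar ones. Section 6 contains two geometric applications.

## 2. The Partial Matrix Problem

Let $A$ have rows $0,\dots,n-1$ and columns $1,\dots,m$. If columns $c$ and $d$ are both defined in row $r$, we say that $c$ *beats* $d$ there when $A(r,c)>A(r,d)$, or when the entries are equal and $c<d$. This is a total order on the defined entries of the row. The best column is the *winner* of the row. The matrix is *totally monotone* if the following holds.

> **(M)** Let columns $c<d$ both be defined in rows $r<r'$. If $d$ beats $c$ in row $r$, then $d$ beats $c$ in row $r'$.

The *maximum problem* is to list the winner of every row that is not entirely blank. In a v-matrix, column $c$ is defined on an interval $I(c)$ of rows, its *support*. The supports are part of the input.

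We use a unit-cost RAM with $\Theta(\log(n+m))$-bit words and the usual arithmetic and bitwise operations. A *comparison* decides in constant time which of two columns beats the other in a given row. Our algorithms use the entries in no other way, so they apply to any family of row orders satisfying (M). Property (M) is preserved when the rows and the columns are both listed in reverse. Logarithms are binary.

**FACT 1** [2, Theorems 4.3 and 5.1]. *The maximum problem for a complete totally monotone $p\times s$ matrix can be solved by comparisons in $O(p+s)$ time.*

A *piece* is a pair $(c,J)$, where $J$ is an interval of rows on which column $c$ is defined. Consider a set of pieces in which the pieces of any one column are disjoint. When sorted by column index, they are the columns of a totally monotone v-matrix. All our sets of pieces have this disjointness property. Two sets are *equivalent* if every row has the same winning column in both, or is blank in both.

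By adding blank rows we may make the number of rows a power of two. A *dyadic interval* of *height* $h$ is an interval of rows $[i2^h,(i+1)2^h)$. The dyadic intervals form a binary tree under inclusion. To *bisect* an interval of at least two rows is to cut it at the midpoint of the smallest dyadic interval containing it. The result is a suffix of one dyadic interval and a prefix of its sibling. With an $O(n)$-size table of leading bits, bisection takes constant time.

Let $S$ be a nonempty increasing list of columns, all defined throughout an interval $I$. Write $W_S(r)$ for the best member of $S$ in row $r$. By (M), $W_S$ is nondecreasing on $I$. We call $(I,S)$ a *panel* if
$$W_S(\min I)=\min S\quad\text{and}\quad W_S(\max I)=\max S .$$
Its *weight* is $|S|-1$. A *refinement* of a pair $(I,S)$, which need not itself be a panel, is a set of panels $(I_t,S_t)$ such that the $I_t$ partition $I$, each $S_t$ is contained in $S$, and $W_{S_t}=W_S$ on $I_t$.

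**LEMMA 2.1.** *Given $(I,S)$ and a partition of $I$ into intervals $I_1,\dots,I_q$ in order, a refinement with these intervals can be computed in $O(|S|+q)$ time. The sets $S_t\setminus\{\min S_t\}$ are pairwise disjoint and do not contain $\min S$. In particular, the total weight is at most $|S|-1$.*

**PROOF.** Apply Fact 1 to the first and last rows of the $I_t$, and put
$$S_t=\{c\in S: W_S(\min I_t)\le c\le W_S(\max I_t)\}.$$
Since $W_S$ is nondecreasing, $S_t$ contains the winner of every row of $I_t$, and $\max S_t\le\min S_{t+1}$. The claims follow. □

We call this procedure *REFINE*.

## 3. Klawe's Ω(nα(n)) Lower Bound

The result of this section is due to Klawe [9]. We include a short derivation to confirm that it holds under our conventions.

**FACT 2** [12]. *For every $s$ there are $s$ line segments in the plane whose upper envelope consists of $\Omega(s\alpha(s))$ subsegments.*

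**THEOREM 3.1** (Klawe). *Every deterministic algorithm for the maximum problem on totally monotone $n\times n$ v-matrices evaluates $\Omega(n\alpha(n))$ entries in the worst case.*

**PROOF.** Take $s=\lfloor n/2\rfloor$ such segments, perturbed to have distinct finite slopes. Use them as columns, in order of increasing slope. The rows are the at most $2s-1$ open vertical strips between consecutive endpoints. An entry is defined if the segment spans the strip, and it is *exposed* if the segment is the unique highest one somewhere in the strip. A segment appears on the envelope at most once in each strip, so there are $\Omega(s\alpha(s))$ exposed entries.

Give the unexposed entries of each row negative values, ordered as the segments are ordered at a generic abscissa of the strip. Give the exposed entries arbitrary values in $\{0,1,2\}$. Any two entries of a row are then ordered as their segments are at some abscissa of the strip. Hence (M) holds.

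An adversary answers 1 for each exposed entry. Suppose that an exposed entry is never read and that its row has another exposed entry. Setting the unread entry to 0 or to 2, and all other exposed entries to 1, gives different winners. So all but at most $2s-1$ exposed entries must be read. Finally, pad the matrix to size $n\times n$, defining the extra columns only in an extra row. □

## 4. A Linear Time Algorithm for the Maximum Problem on Laminar Matrices

In this section $n$ is a power of two. The algorithm inserts the columns one at a time and represents the current winners by panels. Inserting a column will be cheap, while cutting a panel will cost time proportional to its weight. We first describe the potential that pays for the cuts.

### 4.1. Reducing the Excess of a Panel

The *order* $h(I)$ of an interval $I=[a,b)$ is the largest $h$ such that $2^h$ divides both $a$ and $b$. The order of a dyadic interval is its height. Put $\kappa(h)=8(h+1)(h+2)$, so that
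$$\sum_{h\ge0}\frac1{\kappa(h)}=\frac18,\qquad \sum_{h\ge0}\frac{\kappa(h)}{2^h}=128. \tag{1}$$
The *excess* of a panel $(I,S)$ of weight $w$ is $\max\{0,\,w-\kappa(h(I))\}$.

**LEMMA 4.1.** *Let $(D,S)$ be a panel of weight $w$, where $D$ is dyadic. In $O(w+1)$ time we can compute a refinement of total excess at most $3w/4$.*

**PROOF.** If $w\le16$, the panel already has excess zero. Assume that $w>16$.

For $c<d$ in $S$, let $x(c,d)$ be the first row of $D$ in which $d$ beats $c$, or $\infty$ if there is none. We never compute this number. By (M), one comparison decides whether it is at most a given row of $D$. For $c<d<e$ in $S$ and $r\in D$,
$$W_S(r)=d\quad\text{implies}\quad x(c,d)\le r<x(d,e). \tag{2}$$

We keep a stack of columns, increasing from bottom to top. Every column except the bottom one carries a *mark*, either $\mathrm{in}(V)$ or $\mathrm{past}(V)$, where $V\subseteq D$ is dyadic. If $d$ lies directly above $c$, then its mark has the following meaning.

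- The mark $\mathrm{in}(V)$ asserts that $x(c,d)\in V$. Put $\mathrm{low}(\mathrm{in}(V))=\min V$.
- The mark $\mathrm{past}(V)$ asserts that $\max V<x(c,d)<\infty$, which forces $V\ne D$. Put $\mathrm{low}(\mathrm{past}(V))=\max V+1$.

In both cases a mark $\mu$ implies $x(c,d)\ge\mathrm{low}(\mu)$. The stack is built by the following procedure.

```
WALK(D, S)
  push min S, without a mark
  for each remaining c in S, in increasing order, do
    repeat until c has been pushed or discarded
      let d be the top column, μ its mark, and x = x(d,c)
      apply the first case that holds:
      1. x = ∞:             discard c
      2. d has no mark:     push c with in(D)
      3. x ≤ low(μ):        pop d and discard it
      4. μ = in(V), x ∈ V:  push c with in(V'), where V' is
                            the child of V containing x
      5. μ = in(V):         push c with past(V)
      6. μ = past(V), V has a right sibling V', and x ∈ V':
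                            push c with in(V')
      7. μ = past(V):       push c with past(parent of V)
```

In case 4 we have $x>\min V$, so $V$ has children. In cases 5 and 7 the failure of the earlier cases shows that $x$ lies beyond the interval named in the new mark. Thus all marks are true.

A column discarded in case 1 loses to $d$ throughout $D$. A column discarded in case 3 wins no row, by (2). Each iteration takes constant time, and each column is pushed and discarded at most once. So *WALK* takes $O(w)$ time and ends with a stack $S'=(c_0,\dots,c_k)$ such that $W_{S'}=W_S$ on $D$. Both $\min S$ and $\max S$ win rows, so $1\le k\le w$.

*The marks trace a tree.* Let $\mu_i$ be the mark of $c_i$. Then $\mu_1=\mathrm{in}(D)$, and each later mark arises from its predecessor by one of cases 4–7. Consider the left-to-right depth-first traversal of all dyadic subintervals of $D$. Identify $\mathrm{in}(V)$ with entering $V$ and $\mathrm{past}(V)$ with leaving $V$. Each of cases 4–7 moves strictly forward in this traversal, so the marks are distinct.

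Let $T$ be the set of intervals $V$ for which $\mathrm{in}(V)$ is among the marks. By induction on $i$, the interval named in $\mu_i$ and all its ancestors up to $D$ belong to $T$. Hence $T$ is a tree rooted at $D$, and
$$k/2\le |T|\le k. \tag{3}$$

*The partition.* Call a dyadic interval of height $h$ *heavy* if more than $\kappa(h)$ members of $T$ are contained in it. Intervals of equal height are disjoint, so at most $|T|/\kappa(h)$ intervals of height $h$ are heavy. By (1), at most $|T|/8$ intervals are heavy in all. A single row is never heavy.

Starting with $D$, replace a heavy part by its two children until no part is heavy. This makes $z\le|T|/8$ splits and leaves $z+1$ parts. Each member of $T$ is a split interval, a part, or a proper subinterval of a part. So at least $|T|-2z-1$ members are of the last kind.

Let $V\in T$ be properly contained in a part $U$, and let $\mu_i=\mathrm{in}(V)$. Then $i\ge2$. The mark $\mu_{i-1}$ is either $\mathrm{in}$ of the parent of $V$ or $\mathrm{past}$ of the left sibling of $V$. In either case
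$$x(c_{i-2},c_{i-1})\ge\min U,\qquad x(c_{i-1},c_i)\le\max U .$$
By (2), column $c_{i-1}$ wins no row outside $U$. We *assign* it to $U$. Different intervals $V$ give different columns. Therefore at least $|T|-2z-1$ of $c_1,\dots,c_k$ are assigned. A part $U$ is not heavy, so it receives at most $\kappa(h(U))$ of them.

*The refinement.* Apply *REFINE* to $(D,S')$ with this partition. From the list of each part, delete the columns assigned to other parts. A deleted column wins no row of the part, so the first and last members of each list remain. The result is a refinement of $(D,S)$.

The excess of a resulting panel is at most the number of unassigned columns in its list, not counting the first member of the list. By Lemma 2.1, no column is counted twice in this way and $c_0$ is never counted. Using (3), the total excess is at most
$$k-(|T|-2z-1)\;\le\; k-\tfrac34|T|+1\;\le\;\tfrac58k+1\;\le\;\tfrac34w .$$

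We can build $T$ by following the marks in order. Its subtree sizes, the partition, and the assignment are then obtained by traversing it. These steps and the call to *REFINE* take $O(w)$ time. □

**LEMMA 4.2.** *The conclusion of Lemma 4.1 holds for every panel $(I,S)$, whether or not $I$ is dyadic.*

**PROOF.** Let $w$ be the weight. For $h=0,\dots,w-1$, examine the two endpoints of the remaining half-open interval in turn. If an endpoint is an odd multiple of $2^h$, remove $2^h$ rows from that end. Stop if nothing remains.

This removes at most $2w$ dyadic intervals. The remainder, if nonempty, has order at least $w$. Apply *REFINE* with this partition. The panel on the remainder has excess zero because $\kappa(w)\ge w$. The other panels have total weight at most $w$, and we apply Lemma 4.1 to each. □

### 4.2. Inserting the Columns

Let $A$ be laminar and totally monotone. Add a dummy column 0 that is defined in every row and loses to every other column. This preserves (M). Let $W(r)$ denote the winner of row $r$ among the columns inserted so far.

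Position $p$ is the boundary between rows $p-1$ and $p$. Some positions are designated as *fences*. We maintain panels with the following invariant:

> The intervals of the panels partition the rows, and none has a fence in its interior. For every panel $(I,S)$, the members of $S$ have been inserted and $W_S=W$ on $I$.

```
LAMINAR(A)
  start with the single panel ([0,n), (0)) and no fences
  for each column c, in order of nonincreasing |I(c)|, do
    let I(c) = [a,b)
    CUT(a);  CUT(b);  INSERT(c)
  for p = 1, ..., n-1 do CUT(p)
```

At the end each panel consists of one row and its winner. A winner 0 indicates a blank row.

*CUT*$(p)$ makes $p$ a fence. If a panel contains both rows $p-1$ and $p$, we divide it at $p$ by *REFINE* and apply Lemma 4.2 to the two resulting panels. Such a call is *effective*. Refinement preserves the invariant.

Now consider *INSERT*$(c)$, with $I(c)=[a,b)$. Every earlier support is at least as long as $[a,b)$, so by laminarity it contains $[a,b)$ or is disjoint from it. Consequently no fence lies strictly between $a$ and $b$, and $W$ is nondecreasing on $[a,b)$. Divide $[a,b)$ into the initial interval $P$ on which $W<c$ and the final interval $Q$ on which $W>c$. Either may be empty. Let $G$ be the set of rows $r\in[a,b)$ in which $c$ beats $W(r)$.

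**LEMMA 4.3.** *$G$ is the union of a suffix of $P$ and a prefix of $Q$.*

**PROOF.** Let $r<r'$ lie in $P$, with $r\in G$. In row $r$, column $c$ beats every inserted column defined there, including $W(r')$. Since $W(r')<c$, property (M) gives $r'\in G$. The argument for $Q$ is symmetric. □

Call the first and last rows of a panel its *end rows*. Their winners are the first and last members of its list. *INSERT* locates the last end row in $P$ and the first end row in $Q$. It tests end rows outward from these two, stopping in each direction at the first row outside $G$ or at the end of $[a,b)$. By Lemma 4.3, this finds all end rows in $G$. The panels inside $[a,b)$ are then updated as follows.

1. Panels with both end rows in $G$ are consecutive and lie wholly in $G$. If there are any, replace them by one panel with list $(c)$.
2. Suppose that a panel has its last row in $G$ but not its first. Its rows outside $G$ lie in $P$. Delete the members of its list that exceed $c$, and append $c$. Treat symmetrically a panel with its first row in $G$ but not its last.
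3. If a panel $(I,S)$ has neither end row in $G$ and $\min S<c<\max S$, add $c$ to $S$.

Any other panel inside $[a,b)$ lies within $P$ or within $Q$ and has no end row in $G$. By Lemma 4.3 it is disjoint from $G$. Thus the invariant is preserved. Rule 2 applies to at most two panels, and rule 3 to at most one.

By a *bookkeeping operation* we mean one of the following:

- finding the panel that contains a given row;
- creating or deleting a panel;
- reading the first, last, or next member of a list;
- adding a column to a list, or deleting all members on one side of a given column;
- locating, from $a$, $b$, and $c$, the two end rows at which *INSERT* starts.

None of these operations examines the matrix.

**LEMMA 4.4.** *LAMINAR solves the maximum problem with $O(n+m)$ comparisons, $O(n+m)$ bookkeeping operations, and $O(n+m)$ additional time.*

**PROOF.** Let $\Phi$ be the total excess of the panels. Initially $\Phi=0$, and an insertion increases $\Phi$ by at most 3.

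Suppose that the $i$th effective cut acts on a panel of weight $w_i$ whose interval has order $h_i$. The cut costs $O(w_i+1)$. The old panel has excess at least $w_i-\kappa(h_i)$. By Lemmas 2.1 and 4.2, the new panels have total excess at most $3w_i/4$. Since $\Phi$ is never negative,
$$\frac14\sum_i w_i\le 3m+\sum_i\kappa(h_i). \tag{4}$$

If the $i$th effective cut is at $p$, charge $\kappa(h_i)$ to the dyadic interval $D$ of height $h_i$ that contains row $p$. By the definition of order, $D$ lies within the panel being cut. If $p\ne\min D$, then $D$ acquires a fence in its interior and never again lies within a panel. An effective cut at $p=\min D$ occurs at most once. So each dyadic interval is charged at most twice, and (1) gives
$$\sum_i\kappa(h_i)\le2\sum_{h\ge0}\frac n{2^h}\,\kappa(h)=256n .$$
There are fewer than $n$ effective cuts. By (4), all cuts together cost $O(n+m)$, and in particular they create $O(n+m)$ panels.

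An insertion creates at most one panel. Its cost is a constant plus a constant for each panel removed by rule 1. Hence the insertions also cost $O(n+m)$. The columns are ordered by support length with a bucket sort. □

### 4.3. The Running Time

Bookkeeping involves predecessor searches. To perform them in constant time, we first reduce the problem to very small matrices.

For a power of two $n\ge16$, let $B(n)$ be the least power of two that is at least $\log^2n$. Then $16\le B(n)\le n$. A *block* is a dyadic interval of $B(n)$ rows.

**LEMMA 4.5.** *Let $A$ be a totally monotone $n\times m$ v-matrix, where $n\ge16$ is a power of two. In $O(n+m)$ time we can find, for every row, the best of the columns whose supports contain that row's entire block.*

**PROOF.** Write $B=B(n)$. Shrink each support to the union of the blocks it contains. Drop it if it becomes empty, and bisect it if it contains more than one block. We obtain at most $2m$ pieces. The interval of each is a union of blocks and is a prefix or suffix of a dyadic interval. At each height there are at most $2n/B$ such prefixes and suffixes. So the pieces have $O((n/B)\log n)$ distinct intervals.

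We make three passes. In each pass, a radix sort groups the pieces by interval and orders each group by column. We apply *REFINE* to each group and replace the group by the pieces $(c,I_t)$ with $c\in S_t$. The new set is equivalent to the old one. If the partitions in a pass have $q$ parts in total, the number of pieces grows by at most $q$.

The first pass divides each distinct interval into $O(\log n)$ dyadic intervals of length at least $B$. Here $q=O((n/B)\log^2n)=O(n)$. The second divides each distinct dyadic interval into blocks, so $q=O((n/B)\log n)$. The third divides each block into single rows, so $q\le n$.

Each pass therefore takes $O(n+m)$ time. After the third, each row retains only the required column, if there is one. □

**THEOREM 4.6.** *The maximum problem for a totally monotone $n\times m$ v-matrix whose supports are pairwise nested or disjoint can be solved deterministically in $O(n+m)$ time.*

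**PROOF.** Pad $n$ to a power of two that is at least 16, and apply Lemma 4.5. It remains to consider the pieces $(c,I(c)\cap Z)$ for which $I(c)$ meets the block $Z$ without containing it. There are at most $2m$ of these. Distribute them to their blocks, renumber the columns of each block in order, and apply Lemma 4.5 within each block. This takes $O(n+m)$ time in total.

At most $4m$ pieces remain, each within a subblock of
$$\beta=B(B(n))=O((\log\log n)^2)$$
rows. The pieces in a subblock are laminar, since they are intersections of the original supports with that subblock. Divide them into batches of at most $\beta$ columns, making at most $(n+4m)/\beta$ batches in all. Run *LAMINAR* on each batch.

The panels of such a run can be encoded in $\beta(\beta+2)$ bits. For each row, record whether it begins a panel and, if so, record the panel's list as a bit vector. Every bookkeeping operation is a function of this encoding and of a constant number of integers at most $\beta$. Tables of all these functions can be built once, in $2^{O(\beta^2)}=O(n)$ time. Each bookkeeping operation then takes constant time, so a batch takes $O(\beta)$ time by Lemma 4.4.

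Each row now has at most two candidates from Lemma 4.5 and at most one from each batch of its subblock. There are $O(n+m)$ candidates in total, and we compare them directly. □

## 5. A Matching Upper Bound for the Maximum Problem on Arbitrary v-Matrices

We use the following version of Ackermann's function, in which a superscript denotes iteration:
$$F_0(g)=g+1,\qquad F_{k+1}(g)=F_k^{(g+1)}(g+1).$$
Put
$$\alpha(m,n)=\min\{k\ge1: F_k(\lceil m/n\rceil)>\log n\},\qquad \alpha(n)=\alpha(n,n).$$
The choice among the usual versions of these functions does not affect the asymptotic bounds.

We will replace the columns by an equivalent set of pieces with dyadic intervals. Dyadic intervals are laminar, so Theorem 4.6 will then apply. We need the special case of static tree set union in which the tree is a path.

**FACT 3** [6]. *Start with the set $\{1,\dots,q+1\}$. Consider $t$ operations, each of which deletes an element other than $q+1$ or finds the least remaining element not smaller than a given one. They can be executed on a RAM in $O(q+t)$ time.*

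**LEMMA 5.1.** *Let $D_1,\dots,D_q$ be consecutive intervals of rows. Suppose that we are given $s$ pieces in column order, each with an interval of the form $D_\sigma\cup\dots\cup D_q$. In $O(q+s)$ time we can replace them by an equivalent set of at most $q+s$ subpieces, each with a single $D_t$ as its interval. The same holds for intervals of the form $D_1\cup\dots\cup D_\sigma$.*

**PROOF.** Number the columns $1,\dots,s$, and let the piece of column $c$ begin with $D_{\sigma(c)}$. Let $\ell_t$ be the winner among these pieces in the last row of $D_t$, with $\ell_t=0$ if there is none. These last rows form a $q\times s$ matrix with nested supports. Theorem 4.6 therefore finds all $\ell_t$ in $O(q+s)$ time.

Let $\tau(c)$ be the least $t\ge\sigma(c)$ with $\ell_t>c$, if there is one. Keep the pieces $(\ell_t,D_t)$ with $\ell_t\ne0$, and the pieces $(c,D_{\tau(c)})$. These pieces are distinct.

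Suppose that $c$ wins a row $r\in D_t$. If $\ell_u>c$ for some $u$ with $\sigma(c)\le u<t$, then $\ell_u$ beats $c$ in the last row of $D_u$. By (M) it also beats $c$ in row $r$, a contradiction. Moreover $c\le\ell_t$, because the same pieces are defined throughout $D_t$. Hence $c=\ell_t$ or $t=\tau(c)$, and $(c,D_t)$ was kept.

To compute $\tau$, bucket the indices $t$ by $\ell_t$. For $c=1,\dots,s$, delete the remaining indices with $\ell_t\le c$ and find the least remaining index that is at least $\sigma(c)$. Fact 3 gives the time bound. The last statement follows by reversing the rows and the columns. □

**LEMMA 5.2.** *Let $\rho=\lceil m/n\rceil$ and $k=\alpha(m,n)$. There is a tree on $\{0,1,\dots,\lfloor\log n\rfloor\}$, with root 0 and depth at most $k+1$, whose parent function $\pi$ satisfies $\pi(h)<h$ and*
$$\sum_{h\ge1}2^{-\pi(h)}\le\rho+3 .$$
*It can be constructed in time polylogarithmic in $n$.*

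**PROOF.** We claim that the integers in $[g,F_j(g))$ can be arranged in a tree with root $g$ and depth at most $j$, in which every vertex $v$ has at most $v+1$ children, all larger than $v$.

For $j=0$ there is a single vertex. For the inductive step, let $g_0=g+1$ and $g_{i+1}=F_j(g_i)$ for $0\le i\le g$. Then $g_{g+1}=F_{j+1}(g)$. Attach the $g+1$ trees for the intervals $[g_i,g_{i+1})$ to the root $g$. This proves the claim.

Now give 0 the children $1,\dots,\rho$, and let $\rho$ be the root of the tree for $[\rho,F_k(\rho))$. Since $F_k(\rho)>\log n$, all required vertices are present. Remove those larger than $\log n$. The sum is at most
$$\rho+\sum_{g\ge1}(g+1)2^{-g}=\rho+3 .$$

To find $k$ and the tree, try $k=1,2,\dots$ in turn. In each trial generate the vertices in increasing order, stopping at $\lfloor\log n\rfloor$. There are $O(1+\log n)$ trials, each taking $O(1+\log n)$ time. □

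**THEOREM 5.3.** *The maximum problem for a totally monotone $n\times m$ v-matrix can be solved deterministically in $O(n+m\,\alpha(m,n))$ time. For $m=n$, its deterministic complexity is $\Theta(n\alpha(n))$.*

**PROOF.** Take $\rho$, $k$, and $\pi$ from Lemma 5.2. Pad the number of rows to a power of two $N<2n$. Bisect every support that has at least two rows. Each resulting interval is a prefix or suffix of a dyadic interval of height at most $\log N-1\le\lfloor\log n\rfloor$. Single rows are already dyadic, and we set them aside. We describe the treatment of suffixes; prefixes are symmetric.

Let $[a,b)$ be a suffix of a dyadic interval of height $h\ge1$. Let
$$0=g_0<g_1<\dots<g_t=h$$
be the path from the root to $h$ in the tree, so that $t\le k+1$. Put $a_0=a$. For $i\ge1$, let $a_i$ be the least multiple of $2^{g_i}$ greater than $a$. Then $a_0\le a_1\le\dots\le a_t=b$. Divide the piece into the nonempty intervals among the $[a_{i-1},a_i)$.

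The interval $[a_{i-1},a_i)$ is a suffix of the dyadic interval $D$ of height $g_i$ that contains $a$. It is also a union of dyadic intervals of height $g_{i-1}=\pi(g_i)$. Put this piece in the suffix group of $D$. Prefix and suffix groups together receive at most $2(k+1)m$ pieces. A radix sort forms the groups, each in column order, in $O(n+km)$ time.

Apply Lemma 5.1 to each group. If the group belongs to an interval $D$ of height $h$, take $D_1,\dots,D_q$ to be the dyadic subintervals of $D$ of height $\pi(h)$. The sum of $q$ over all groups of both kinds is at most
$$2\sum_{h\ge1}\frac N{2^h}\,2^{h-\pi(h)}\le 2N(\rho+3)=O(n+m).$$

Thus in $O(n+km)$ time we obtain $O(n+km)$ pieces with dyadic intervals. Together with the single rows set aside, they are equivalent to $A$. Sort them by column and apply Theorem 4.6. The lower bound for $m=n$ is Theorem 3.1. □

The theorem extends to any pattern of blanks. A *run* of a partial matrix is a maximal interval of defined entries in one column.

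**COROLLARY 5.4.** *Let a totally monotone partial matrix have $n$ rows and $M\ge1$ runs, listed in column order. A maximum and a minimum of every nonblank row can be found in $O(n+M\alpha(M,n))$ time.*

**PROOF.** Treat the runs as pieces and apply Theorem 5.3. For minima, reverse both the order of the columns and the relation "beats." This preserves (M). □

We claim optimality of Theorem 5.3 only in the square case. The transposed shape, in which each *row* is defined on an interval of columns, is also considered in [9]. Such a matrix may have quadratically many runs, and our results do not settle its complexity.

## 6. Applications of the Partial Matrix Algorithms

In this section we assume that distances and heights can be compared in constant time.

### 6.1. Restricted Neighbors in a Convex Polygon

Let $p_0,\dots,p_{n-1}$ be the vertices of a convex polygon in order, with subscripts read modulo $n$. Each vertex is available to the vertices of one given arc. We use the matrix of [2, Section 2], with blanks for the forbidden pairs. For $0\le i<n$, define $A(i,j)=d(p_i,p_j)$ when $i<j<i+n$ and $p_j$ is available to $p_i$. Each column has at most two runs.

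If the four entries in rows $i<i'$ and columns $j<j'$ are defined, then $i<i'<j<j'<i+n$. So $p_ip_j$ and $p_{i'}p_{j'}$ are the diagonals of a convex quadrilateral, and
$$A(i,j)+A(i',j')\ge A(i,j')+A(i',j).$$
This implies (M). Corollary 5.4 therefore finds, for every vertex, both the farthest and the nearest other vertex available to it, in $O(n\alpha(n))$ total time.

### 6.2. Envelopes of Presorted Segments

Suppose that we are given abscissas $x_0<\dots<x_{n-1}$ and $m$ nonvertical segments sorted by slope. Suppose also that we know which range of the $x_i$ each segment spans. Let $A(i,c)$ be the height of segment $c$ at $x_i$.

For $c<d$, the difference $A(i,d)-A(i,c)$ is nondecreasing in $i$ wherever it is defined. Hence $A$ is a totally monotone v-matrix, and the highest segment over every $x_i$ can be found in $O(n+m\,\alpha(m,n))$ time.

If the ranges are pairwise nested or disjoint, Theorem 4.6 reduces the time to $O(n+m)$. The linear bound also holds for rays, since the leftward rays and the rightward rays each have nested ranges.
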